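\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\DG}{\Delta_G}
\newcommand{\Ht}{\widetilde{H}}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\trg}{trg}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\depth}{depth}

\title{Delay Without Foresight:\\[3pt]
The Depth of Strategy Lattices in Pure Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent holds a secret maximal strategy in a finite graph with uncertain
transitions. It reveals the strategy's actions one at a time, never revealing
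one that an observer could already infer. Suppose the graph has $n>1$ states,
is fully controllable, and is pure nondeterministic or pure stochastic.
Erdmann proved that each maximal strategy then has \emph{some} release order,
tailored to that strategy, that lasts at least $n-1$ steps.

We prove that \emph{every} maximal chain in the poset of intersections of
maximal strategies has at least $n-1$ elements. An agent therefore attains
the delay by always revealing an action whose implications are minimal. It
does so even if its strategy changes along the way, consistently with what has
been revealed. It can also follow a public randomized rule under which the
order of release eliminates no additional strategy.

The chain bound is the lowest-degree case of a topological theorem: the poset
has depth exactly $n-1$, so its $(n-2)$-skeleton is Cohen--Macaulay. For a
pure graph whose states split into $c$ fully controllable blocks, the depth is
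at least $n-c$. The stochastic proof extends to all simplicial complexes whose
minimal nonfaces are circuits of a matroid.
\end{abstract}

\section{Introductory Examples}

A strategy in a directed graph is a set of edges containing no directed cycle.
Suppose an observer knows the graph and knows that an agent follows some
maximal strategy. The agent names edges of that strategy, one at a time. An
edge is \emph{informative} if the observer could not have deduced its presence
from the edges named earlier. Erdmann \cite{deception,privacy} asked how long
the agent can go on speaking informatively before its strategy is identified.
The next two examples show why knowing that one long release order exists does
not settle the matter.

\subsection{An Order That Gives Away the Secret}
\label{order}

Consider the directed cycle on states $1,\dots,n$, with $n\ge4$ and edges
$e_i=i\to i+1$, indices taken modulo $n$. A maximal strategy omits one edge
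$e_g$ and has goal $g$. Every ordering of its $n-1$ edges is informative.

Now suppose the agent is known to begin with the edge that enters its goal.
The first release then identifies the strategy. The same danger attends any
procedure that computes a release order from the secret, since an observer who
knows the procedure may run it backward. One would like every strategy
containing the revealed edges to be capable of having revealed them in that
very order.

\subsection{An Action That Says Too Much}
\label{toomuch}

The agent could secure that property by choosing each informative edge at
random. Doing so may forfeit the delay. Add the reversed edges $r_1=2\to1$ and
$r_2=3\to2$ to the cycle, and write $F=\{e_3,\dots,e_n\}$. The maximal
strategies are now
\[
F\cup\{r_1,r_2\},\quad F\cup\{r_1,e_2\},\quad F\cup\{e_1,r_2\},\quad
(F\setminus\{e_j\})\cup\{e_1,e_2\}\ \ (3\le j\le n).
\]
Call the first of these $\sigma$. The sequence $r_1,r_2$ is informative, yet it
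identifies $\sigma$ in two steps.

The mistake is visible when it is made. Edge $r_1$ implies every edge of $F$,
while no edge of $F$ implies $r_1$. Call an informative release
\emph{cautious} if every action that it newly implies would have implied it in
turn. A cautious agent holding $\sigma$ reveals all of $F$ before $r_1$ or
$r_2$, and so speaks $n$ times. Whether a release is cautious depends only on
public information.

\subsection{Results}

Caution looks just one step ahead, so a cautious agent might conceivably walk
into a position from which every continuation is short. We prove that this
does not happen in a fully controllable graph that is pure nondeterministic or
pure stochastic. For such a graph, with $n>1$ states:
\begin{itemize}
\item Every cautious sequence that identifies a maximal strategy has length at
least $n-1$. Every informative sequence within a maximal strategy can be
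lengthened to such a sequence by inserting actions (Theorem~\ref{chains}).
\item A single public rule attains this delay for all maximal strategies. It
tolerates replanning, and its order of release excludes no strategy that
contains the released actions (Theorem~\ref{rule}).
\item Both facts follow from Theorem~\ref{main}: the poset describing the
observer's possible states of knowledge has depth exactly $n-1$.
\end{itemize}
Section~\ref{counter} shows that these conclusions do not follow formally from
the previously known facts, and recalls why purity is needed.

\section{Review of Prior Work and Notation}

All graphs and complexes are finite. Our terminology for graphs follows
\cite{deception}.

\subsection{Graphs and Strategies}

A \emph{graph} $G=(V,\A)$ has a nonempty set of states $V$ and a set of
actions $\A$. Action $a$ has a source $\src(a)\in V$ and a nonempty target set
$\trg(a)\subseteq V$. It is either \emph{nondeterministic} or
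\emph{stochastic}; in the second case it carries a strictly positive
probability distribution $p_a$ on its targets. An action with one target is
\emph{deterministic} and counts as both kinds. Distinct actions may have
identical data. The graph is \emph{pure} if all its actions are
nondeterministic or all are stochastic.

An action with source in $W\subseteq V$ \emph{moves off} $W$ if it is
nondeterministic with no target in $W$, or stochastic with some target outside
$W$. A set of actions is \emph{convergent}, or a \emph{strategy}, if each of
its nonempty subsets $\tau$ has an action that moves off $\src(\tau)$. The
strategies are the faces of the \emph{strategy complex} $\DG$. The \emph{goal
set} of a strategy $\sigma$ is $V\setminus\src(\sigma)$. The graph is
\emph{fully controllable} if every nonempty set of states is a goal set.

We use two known facts.
\begin{enumerate}
\item[(F1)] If $G$ is fully controllable with $n$ states, then $\DG$ is
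homotopy equivalent to $\mathbb S^{n-2}$; see \cite{strategies} and
\cite[Section 2.1]{deception}.
\item[(F2)] If $G$ is pure stochastic and $\kappa$ is a minimal nonface of
$\DG$, then the actions of $\kappa$ have distinct sources, have all their
targets in $\src(\kappa)$, and form an irreducible Markov chain on
$\src(\kappa)$ \cite[Section 2.3]{deception}.
\end{enumerate}

A \emph{block} is a nonempty set $W\subseteq V$ such that the actions with
source and all targets in $W$ form a fully controllable graph on $W$. We call
those actions \emph{internal} to $W$. Every singleton is a block.

\subsection{Inference and Its Lattice}

Let $\Delta$ be a simplicial complex on ground set $\A$, with
$\emptyset\in\Delta$. An element of $\A$ need not be a vertex of $\Delta$.
We call maximal faces \emph{facets}.

\medskip\noindent\textbf{Assumption:} Throughout, $\A\notin\Delta$. (Otherwise
there is only one facet, and nothing to hide. The assumption is automatic for
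$\DG$ if $G$ has a block with two or more states.)\medskip

For a face $S$, let $\cl(S)$ be the intersection of the facets containing $S$.
This is everything an observer can infer from $S$. For a nonface, set
$\cl(S)=\A$. Then $\cl$ is a closure operator, written $\phi_A\circ\psi_A$ in
\cite{deception}. Its closed sets form a lattice with bottom
$\bot=\cl(\emptyset)$ and top $\A$. Let $P(\Delta)$ be the poset obtained by
removing the bottom and the top.

A sequence $a_1,\dots,a_k$ contained in a facet is \emph{informative} if
$a_i\notin\cl(\{a_1,\dots,a_{i-1}\})$ for all $i$. It \emph{identifies} facet
$\sigma$ if $\cl(\{a_1,\dots,a_k\})=\sigma$.

\subsection{Depth}

Homology is reduced, with coefficients in an arbitrary fixed field. For a
complex $\Gamma$, let
\[
h(\Gamma)=\min\{\,j \mid \Ht_{j-1}(\Gamma)\ne0\,\},
\]
with $h(\Gamma)=\infty$ if there is no such $j$. Thus $h(\{\emptyset\})=0$ and
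$h(\mathbb S^{d-1})=d$. By the K\"unneth formula, $h$ is additive under joins.

We view a poset $P$ as the simplicial complex of its chains. Its \emph{depth}
is
\[
\depth P=\min_{C}\ \bigl(|C|+h(\lk C)\bigr),
\]
where $C$ ranges over all chains, including the empty chain. By Hochster's
formula this is the depth of the Stanley--Reisner ring. It is also the largest
$d$ for which the $(d-1)$-skeleton is Cohen--Macaulay of dimension $d-1$; see
\cite[Sections 2 and 3]{nerves}. The link of a maximal chain is
$\{\emptyset\}$, so every maximal chain has at least $\depth P$ elements.

\subsection{Earlier Results}

For directed graphs, (F1) is due to Bj\"orner and Welker \cite{bw} and to
Hultman \cite{hultman}. Edelman, Reiner, and Welker \cite{erw} found the
analogous sphere for the acyclic sets of an oriented matroid, and studied the
local topology of related objects.

Erdmann used the sphere to show that, in a fully controllable graph, each
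state is the goal of some maximal strategy with $(n-1)!$ informative sequences
of length at least $n-1$ \cite[Theorem 32]{privacy}. For pure graphs he then
constructed one such sequence in every maximal strategy
\cite[Theorem 4]{deception}. That is the result closest to ours. It provides
one long chain below each maximal element of $P(\DG)$.

Those arguments produce chains from a hole or build them by hand. A given
strategy may have no hole beneath it. In Section~\ref{toomuch}, the interval
below $\sigma$ is a cone with apex $F$. We prove instead that low-dimensional
holes are absent everywhere, and we treat a short maximal chain as such a
hole.

\section{Basic Tools}

Our aim is the following theorem.

\begin{theorem}[Depth of Strategy Lattices]\label{main}
Let $G=(V,\A)$ be a pure nondeterministic or pure stochastic graph with $n$
states and $\A\notin\DG$. If $V$ can be partitioned into $c$ blocks, then
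\[
\depth P(\DG)\ \ge\ n-c .
\]
If $G$ is fully controllable, then $\depth P(\DG)=n-1$.
\end{theorem}

Sections~\ref{nondet} and~\ref{stoch} prove the inequality for the two kinds
of graph. The tools in this section serve both.

For closed sets $x\subsetneq y$, define a complex on the ground set
$y\setminus x$ by
\[
\Gamma(x,y)=\{\,T\subseteq y\setminus x \mid \cl(x\cup T)\ne y\,\}.
\]
It contains $\emptyset$ but not $y\setminus x$. Observe that $\Gamma(x,\A)$ is
the link of $x$ in $\Delta$. The next lemma is standard.

\begin{lemma}[Intervals as Complexes]\label{interval}
The open interval $(x,y)$ in the lattice of closed sets is homotopy equivalent
to $\Gamma(x,y)$.
\end{lemma}

\begin{proof}
The maps $T\mapsto\cl(x\cup T)$ and $z\mapsto z\setminus x$ preserve order
between the nonempty faces of $\Gamma(x,y)$ and the open interval. One
composite is the identity. The other sends each face to a superset, so it is
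homotopic to the identity \cite[Section 10]{bjorner}.
\end{proof}

\paragraph{Notation:} Fix a chain $x_1\subsetneq\dots\subsetneq x_k$ in
$P(\Delta)$, with $k\ge0$. Set $x_0=\bot$ and $x_{k+1}=\A$. For
$1\le i\le k+1$, write
\[
B_i=x_i\setminus x_{i-1},\qquad \Gamma_i=\Gamma(x_{i-1},x_i).
\]
The link of the chain is the join of the intervals $(x_{i-1},x_i)$. To prove
$\depth P(\Delta)\ge d$, it therefore suffices to prove, for every chain, that
\begin{equation}\label{goal}
k+\sum_{i=1}^{k+1}h(\Gamma_i)\ \ge\ d .
\end{equation}

We bound $h$ with a game. All elements of a complex's ground set start out
\emph{undecided}. A questioner picks undecided elements one at a time,
adaptively. A responder declares each one \emph{kept} or \emph{discarded}. The
following lemma is a form of the relation between homology and decision trees
found by Kahn, Saks, and Sturtevant \cite{kss} and by Forman \cite{forman}.

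\begin{lemma}[Keep or Discard]\label{game}
Let $\Gamma$ be a complex with $h(\Gamma)=j<\infty$. The responder can play so
that:
\begin{enumerate}
\item[(a)] at every moment, each undecided element lies in a minimal nonface of
$\Gamma$ that contains no discarded element;
\item[(b)] once all elements are decided, the kept elements form a face of size
$j$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $K$ kept and $Z$ undecided, let
$\Lambda=\{T\subseteq Z\mid K\cup T\in\Gamma\}$. The responder maintains
$\Ht_q(\Lambda)\ne0$ for $q=j-|K|-1$. This holds initially. When asked about
$z$, the responder uses the exact sequence
\[
\Ht_q(\Lambda\setminus z)\longrightarrow\Ht_q(\Lambda)\longrightarrow
\Ht_{q-1}(\lk_\Lambda z).
\]
If the left group is nonzero, the responder discards $z$. Otherwise the right
group is nonzero, and the responder keeps $z$. (A complex with no faces at all
has zero homology.)

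Since $\Lambda$ has homology, no $z\in Z$ is a cone apex of $\Lambda$. So for
each $z\in Z$ there is $T\subseteq Z$ with $K\cup T\in\Gamma$ and
$K\cup T\cup\{z\}\notin\Gamma$. Any minimal nonface within the latter set
contains $z$, proving (a). At the end $\Lambda=\{\emptyset\}$, so $K\in\Gamma$
and $q=-1$, proving (b).
\end{proof}

\begin{lemma}[Internal Actions]\label{internal}
An action internal to a block of $G$ does not lie in $\bot$.
\end{lemma}

\begin{proof}
Let $a$ be internal to $W$. Choose a strategy $\gamma$ of internal actions with
$\src(\gamma)=W\setminus\{\src(a)\}$. No action of $\gamma\cup\{a\}$ moves off
its source set $W$. Hence a facet containing $\gamma$ omits $a$.
\end{proof}

If $G$ is fully controllable, Lemma~\ref{internal} gives $\bot=\emptyset$.
Lemma~\ref{interval} and (F1) then give $P(\DG)\simeq\DG\simeq\mathbb S^{n-2}$.
The empty chain shows that the depth is at most $n-1$. So the second assertion
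of Theorem~\ref{main} follows from the first, with $c=1$.

\section{The Nondeterministic Setting}
\label{nondet}

All graphs in this section are pure nondeterministic. Say that action $b$
\emph{follows} action $a$ if $\src(b)\in\trg(a)$. A \emph{cycle} is a nonempty
set of actions that can be ordered cyclically so that each follows its
predecessor. Directly from the definition, a set of actions is convergent if
and only if it contains no cycle.

An action $a$ \emph{enters} $J\subseteq V$ if $\src(a)\notin J$ and
$\trg(a)\subseteq J$. It \emph{exits} $J$ if $\src(a)\in J$ and
$\trg(a)\not\subseteq J$.

We first bound $h$ for a complex obtained by forbidding any chosen family of
cycles. We then express the left side of \eqref{goal} as $h$ of such a complex,
in a new graph on the same states.

\subsection{Forbidding Some of the Cycles}

\begin{lemma}[Cycle Families]\label{cycles}
Let $H=(V,\mathfrak B)$ be a pure nondeterministic graph and let $U\subseteq V$.
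Suppose every nonempty subset of $U$ is entered by some action. If $\Sigma$ is
a complex on $\mathfrak B$ all of whose minimal nonfaces are cycles of $H$,
then $h(\Sigma)\ge|U|$.
\end{lemma}

\begin{proof}
Assume $h(\Sigma)<\infty$ and use the responder of Lemma~\ref{game}. A cycle
containing an action that enters $J$ also contains an action that exits $J$.
So at every moment, and for every $J\subseteq V$:
\begin{quote}
$(*)$ If an undecided action enters $J$, then some action that has not been
discarded exits $J$.
\end{quote}
We claim that, against any responder who maintains $(*)$, the questioner can
make every state of $U$ the source of a kept action. By Lemma~\ref{game}(b),
this proves the lemma. We argue by induction on $|U|$, contracting
deterministic cycles as in \cite[Lemma 10]{deception}.

For each $v\in U$, choose an action $c_v$ entering $\{v\}$, and let
$s(v)\ne v$ be its source. To \emph{visit} $v$ means to ask about all undecided
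actions with source $v$. If $c_v$ is undecided before the visit, it remains so
afterward. Then $(*)$, with $J=\{v\}$, shows that $v$ is the source of a kept
action.

\medskip\noindent
I: \emph{Iterating $s$ from any state of $U$ eventually leaves $U$.} (This
includes $U=\emptyset$.) Visit the states of $U$ in an order that places $v$
before $s(v)$ whenever $s(v)\in U$. Each $c_v$ is undecided when $v$ is
visited, so the claim holds.

\medskip\noindent
II: \emph{The map $s$ cyclically permutes some $W\subseteq U$, with
$|W|=m\ge2$.} Form $H'$ by deleting the actions whose source and targets all
lie in $W$, then merging $W$ into one state. Let $U'$ be the image of $U$.
Suppose $J'$ is a set of states of $H'$ with preimage $J$. An action enters
$J$ in $H$ exactly when it survives in $H'$ and enters $J'$ there. The same
holds for exiting. So $H'$ and $U'$ satisfy the hypothesis, and the responder
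maintains $(*)$ in $H'$.

By induction, the questioner can ask only about actions of $H'$ and obtain
kept actions at every state of $U\setminus W$ and at some state of $W$. Write
$W=\{w_1,\dots,w_m\}$, with $w_m$ that state and $s(w_j)=w_{j+1}$ for $j<m$.
The actions $c_{w_j}$ are absent from $H'$, hence still undecided. Now visit
$w_1,\dots,w_{m-1}$ in this order. Action $c_{w_j}$ has source $w_{j+1}$, so it
is undecided when $w_j$ is visited. The claim follows.
\end{proof}

\subsection{Gaps and Bridges}

Let $x$ be a strategy of $G$. Define a directed graph $D_x$, with loops
allowed, on the vertex set $\A\setminus x$. It has an arc $(a,b)$ whenever there
is a sequence $a,c_1,\dots,c_m,b$, with $m\ge0$ and all $c_j\in x$, in which
each action follows the one before.

For $R\subseteq\A\setminus x$, the set $x\cup R$ is nonconvergent exactly when
$R$ contains a directed cycle of $D_x$. The minimal such sets $R$ are the
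\emph{chordless cycles} of $D_x$, meaning the directed cycles whose vertices
span no other arcs. Call an arc \emph{essential} if it lies on a chordless
cycle. For $a\notin x$, define
\[
Q_x(a)=\{\,\src(b)\mid (a,b)\text{ is an essential arc of }D_x\,\}.
\]

\paragraph{Observations:}
\begin{enumerate}
\item[(O1)] If $x$ is closed, then $Q_x(a)\ne\emptyset$. Indeed, some facet
$\rho\supseteq x$ omits $a$. The set $(\rho\setminus x)\cup\{a\}$ then contains
a chordless cycle of $D_x$, necessarily through $a$.
\item[(O2)] $Q_\bot(a)\subseteq\trg(a)$. Indeed, $\bot\cup R$ is convergent if
and only if $R$ is. So a chordless cycle of $D_\bot$ is a minimal nonface of
$\DG$, hence a cycle of $G$. Being chordless, it has no arcs other than those of
this cycle.
\end{enumerate}

\begin{definition}[Gaps and Bridges]
Let $x\subsetneq y$ be closed faces. A \emph{gap} is an essential arc $(a,b)$
of $D_y$. A set $T\subseteq y\setminus x$ \emph{bridges} the gap if $D_x$
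contains a walk $a,t_1,\dots,t_m,b$, with $m\ge0$ and all $t_j\in T$.
\end{definition}

The set $y\setminus x$ bridges every gap. A \emph{minimal bridge} is an
inclusion-minimal bridging set, possibly empty. It consists of the inner
vertices of such a walk. These are distinct, since $y$ is convergent.

\begin{lemma}[Inference by Bridging]\label{bridges}
Let $x\subsetneq y$ be closed faces.
\begin{enumerate}
\item[(a)] For $T\subseteq y\setminus x$, one has $\cl(x\cup T)=y$ if and only
if $T$ bridges every gap.
\item[(b)] If $a,t_1,\dots,t_m,b$ is the walk through a minimal bridge of a gap
$(a,b)$, then every arc of this walk is essential in $D_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $T$ bridges every gap. Then $x\cup T\cup R$ is nonconvergent for
every chordless cycle $R$ of $D_y$. A facet $\rho\supseteq x\cup T$ therefore
contains no such $R$. So $y\cup\rho$ is convergent, and maximality gives
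$y\subseteq\rho$. Since $y$ is closed, $\cl(x\cup T)=y$.

Conversely, suppose $\cl(x\cup T)=y$, and let $R$ be a chordless cycle of $D_y$.
A facet containing $x\cup T\cup R$ would contain the nonface $y\cup R$. So there
is no such facet, and $R$ contains a directed cycle of $D_{x\cup T}$. Every arc
of $D_{x\cup T}$ within $R$ is an arc of $D_y$. Since $R$ is chordless, that
directed cycle uses all arcs of $R$. Thus $T$ bridges each of them.

\smallskip
(b) Let $r_1,\dots,r_\ell$ be a chordless cycle of $D_y$ having $(a,b)$ as an
arc, with indices modulo $\ell$. Choose a minimal bridge $T_j$ for each arc
$(r_j,r_{j+1})$, using the given one for $(a,b)$. Concatenating the walks gives
a closed walk in $D_x$. We show that it is a chordless cycle.

A common element of $T_j$ and $T_{j'}$ would make $(r_j,r_{j'+1})$ an arc of
$D_y$, which forces $j=j'$. So the closed walk repeats no vertex. Any arc of
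$D_x$ among its vertices runs from some set $\{r_j\}\cup T_j$ to some set
$T_{j'}\cup\{r_{j'+1}\}$. Again $(r_j,r_{j'+1})$ is an arc of $D_y$, so $j=j'$.

Write the walk through $T_j$ as $r_j=u_0,u_1,\dots,u_t,u_{t+1}=r_{j+1}$. The
arc is then $(u_p,u_q)$, with $0\le p\le t$ and $1\le q\le t+1$. If $q>p+1$,
the bridge is not minimal. If $q\le p$, then $y$ contains a cycle. Hence
$q=p+1$, as required.
\end{proof}

\subsection{The Graph of a Chain}

We now turn each gap into an action that runs backward across the gap. A
minimal bridge, together with that action, will be a cycle.

\begin{construction}[Chain Graph]\label{chaingraph}
Given the chain $x_0,\dots,x_{k+1}$, define a pure nondeterministic graph $H$
on the states $V$. It has the following actions, all regarded as distinct.
\begin{enumerate}
\item For $1\le i\le k+1$, each $a\in B_i$ is an action of $H$, with its
original source but with target set $Q_{x_{i-1}}(a)$.
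\item For $1\le i\le k$, each gap $(a,b)$ of the pair $x_{i-1}\subsetneq x_i$ is
an action of $H$, with source $\src(b)$ and target set $Q_{x_{i-1}}(a)$. Let
$C_i$ be the set of these actions.
\end{enumerate}
The target sets are nonempty by (O1). For $1\le i\le k$, let
\[
\Sigma_i=\{\,T\cup I \mid T\subseteq B_i,\ I\subseteq C_i,\
T\text{ bridges no gap in }I\,\}.
\]
Finally, let $\Sigma$ be the join $\Sigma_1*\dots*\Sigma_k*\Gamma_{k+1}$. Its
ground set is the set of actions of $H$.
\end{construction}

\begin{lemma}[Holes and Nonfaces of the Chain Graph]\label{sigma}
One has $h(\Sigma)=k+\sum_{i=1}^{k+1}h(\Gamma_i)$. Every minimal nonface of
$\Sigma$ is a cycle of $H$.
\end{lemma}

\begin{proof}
Fix $i\le k$. Let $X$ be the full simplex on the nonempty set $B_i$, and let
$Y=\{T\cup I\in\Sigma_i\mid T\in\Gamma_i\}$. By Lemma~\ref{bridges}(a), a set
$T$ lies in $\Gamma_i$ exactly when it leaves some gap unbridged. So
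$X\cup Y=\Sigma_i$ and $X\cap Y=\Gamma_i$.

Filter the augmented chain complex of $Y$ by $|T|$. For fixed $T\in\Gamma_i$,
the set $I$ ranges over all subsets of a nonempty set of gaps. Each quotient of
the filtration is thus a direct sum of shifted augmented chain complexes of
nonempty simplices. Hence $Y$ has zero homology, as does $X$. The
Mayer--Vietoris sequence gives $\Ht_q(\Sigma_i)\cong\Ht_{q-1}(\Gamma_i)$. So
$h(\Sigma_i)=h(\Gamma_i)+1$, and additivity gives the formula.

A minimal nonface of a join is a minimal nonface of one factor. Those of
$\Gamma_{k+1}$ are the chordless cycles of $D_{x_k}$. They are cycles of $H$ by
the definition of $Q_{x_k}$. A minimal nonface of $\Sigma_i$ consists of one
gap $(a,b)$ and a minimal bridge $t_1,\dots,t_m$ for it. Write $Q=Q_{x_{i-1}}$.
Lemma~\ref{bridges}(b) gives
\[
\src(t_1)\in Q(a),\qquad \src(t_{j+1})\in Q(t_j)\ \ (j<m),\qquad
\src(b)\in Q(t_m),
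\]
or $\src(b)\in Q(a)$ if $m=0$. So the gap, followed by $t_1,\dots,t_m$, is a
cycle of $H$.
\end{proof}

\begin{lemma}[Entering Actions Persist]\label{persist}
If an action $a\notin\bot$ enters $J$ in $G$, then some action enters $J$ in
$H$.
\end{lemma}

\begin{proof}
Choose the largest $i\in\{0,\dots,k\}$ for which $a\notin x_i$ and
$Q_{x_i}(a)\subseteq J$. By (O2), $i=0$ qualifies. If $a\in B_{i+1}$, then $a$
enters $J$ in $H$.

Otherwise $i<k$ and $a\notin x_{i+1}$. By the choice of $i$, the graph
$D_{x_{i+1}}$ has an essential arc $(a,b)$ with $\src(b)\notin J$. This gap is
an action in $C_{i+1}$, with source $\src(b)$ and target set
$Q_{x_i}(a)\subseteq J$. It enters $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for pure nondeterministic graphs]
Remove one state from each of the $c$ blocks, and call the set of remaining
states $U$. Let $\emptyset\ne J\subseteq U$, and let $W$ be a block of the
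partition that meets $J$. Both $W\cap J$ and $W\setminus J$ are nonempty. Some
strategy of actions internal to $W$ has source set $W\setminus J$. One of its
actions moves off that set, and therefore enters $J$.

By Lemmas~\ref{internal} and~\ref{persist}, some action of $H$ enters $J$.
Lemmas~\ref{cycles} and~\ref{sigma} now give
\[
k+\sum_{i=1}^{k+1}h(\Gamma_i)=h(\Sigma)\ge|U|=n-c ,
\]
which is \eqref{goal}.
\end{proof}

\section{The Stochastic Setting}
\label{stoch}

The stochastic case rests on linear dependence alone. We therefore prove a
theorem about general complexes. It applies to any relation between
individuals and attributes whose minimal inconsistent attribute sets are
matroid circuits, with the facets playing the role of individuals.

\subsection{Nonfaces That Are Matroid Circuits}

\begin{theorem}[Depth from Rank]\label{matroid}
Let $\Delta$ be a complex on $\A$, with $\emptyset\in\Delta$ and
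$\A\notin\Delta$. Let $M$ be a matroid on $\A$ in which every element of every
minimal nonface of $\Delta$ is spanned by the other elements of that nonface.
Then
\[
\depth P(\Delta)\ \ge\ \operatorname{rank}_M(\A\setminus\bot).
\]
\end{theorem}

\noindent\textbf{Comment:} The proof recovers elements one at a time from linear
dependencies, in the manner of Kalai's rank argument for weak saturation
\cite{kalai}.

\begin{proof}
Fix a chain. We may assume that every $h(\Gamma_i)$ is finite. Play the game of
Lemma~\ref{game} on each $\Gamma_i$, asking about $B_i$ in any order. Let $K_i$
be the kept set, so that $|K_i|=h(\Gamma_i)$.

Since $B_i\notin\Gamma_i$, some element of $B_i$ is discarded. Let $z_i$ be the
last one. Lemma~\ref{game}(a), applied just before $z_i$ is decided, shows that
$K_i\cup\{z_i\}\notin\Gamma_i$. For $0\le i\le k$, put
\[
S_i=\bigcup_{j=1}^{i}\bigl(K_j\cup\{z_j\}\bigr),
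\qquad\text{and let}\qquad S=S_k\cup K_{k+1}.
\]
Inductively, $\cl(S_i)=x_i$. Moreover, $|S|$ equals the left side of
\eqref{goal}. It remains to show that $S$ spans $\A\setminus\bot$.

\medskip\noindent
\emph{Claim: If $\kappa$ is a minimal nonface of $\Gamma_i$ and $z\in\kappa$,
then $z$ is spanned by $S_{i-1}\cup(\kappa\setminus\{z\})\cup(\A\setminus x_i)$.}

\smallskip
By minimality of $\kappa$, the closure of $x_{i-1}\cup(\kappa\setminus\{z\})$
does not contain $z$. So some facet $\rho$ contains
$x_{i-1}\cup(\kappa\setminus\{z\})$ and omits $z$. Let
\[
N=S_{i-1}\cup\kappa\cup(\rho\setminus x_i).
\]
Then $N\setminus\{z\}\subseteq\rho$ is a face of $\Delta$. On the other hand,
$\cl(N)$ contains $x_i$, hence contains the nonface $\rho\cup\{z\}$. So $N$ is a
nonface. A minimal nonface of $\Delta$ within $N$ must contain $z$, and the
hypothesis on $M$ proves the claim.

\medskip
We show that $S$ spans $B_i$ for $i=k+1,k,\dots,1$ in turn. At stage $i$, the
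set $S$ already spans $\A\setminus x_i$, and it contains $S_{i-1}\cup K_i$.
Take the discarded elements of $B_i$ in reverse order of discarding. By
Lemma~\ref{game}(a), each such $z$ lies in a minimal nonface of $\Gamma_i$
whose other elements were kept or were discarded after $z$. Those elements are
already spanned by $S$. By the claim, so is $z$.
\end{proof}

\subsection{Markov Chains and Linear Inequalities}

\begin{proof}[Proof of Theorem~\ref{main} for pure stochastic graphs]
Associate to each action $a$ the linear functional
\[
\lambda_a(f)=f(\src(a))-\sum_{t\in\trg(a)}p_a(t)f(t),\qquad f\in\mathbb R^V.
\]
Let $M$ be the matroid of these functionals. By (F2), a minimal nonface
$\kappa$ has a strictly positive stationary distribution $\pi$. Stationarity
says that $\sum_{a\in\kappa}\pi(\src(a))\lambda_a=0$. So Theorem~\ref{matroid}
applies.

Suppose $\lambda_a(f)=0$ for all $a\notin\bot$. Let $W$ be a block, and let
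$J\subseteq W$ be the set on which $f|_W$ is largest. By Lemma~\ref{internal},
every action internal to $W$ satisfies $\lambda_a(f)=0$. So every such action
with source in $J$ has all its targets in $J$. If $J\ne W$, full
controllability gives a strategy of internal actions with source set $J$. None
of its actions moves off $J$, a contradiction.

Thus $f$ is constant on each of the $c$ blocks. The common kernel of the
functionals $\lambda_a$, for $a\notin\bot$, has dimension at most $c$. Their
rank is therefore at least $n-c$.
\end{proof}

\begin{corollary}[Maximal Feasible Subsystems]
Let $\Delta$ be the complex of acyclic sets of a totally cyclic oriented matroid
of rank $d\ge1$. For instance, $\Delta$ may consist of the feasible subsystems
of a system of inequalities $\langle u_j,\xi\rangle>0$ whose vectors $u_j$
positively span $\mathbb R^d$. Then $\depth P(\Delta)\ge d$.
\end{corollary}

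\begin{proof}
The minimal nonfaces are the positive circuits. Every element lies in one, so
$\bot=\emptyset$. Apply Theorem~\ref{matroid} to the underlying matroid.
\end{proof}

\section{Cautious Release of Actions}

Throughout this section, $G$ is a pure graph as in Theorem~\ref{main} and
$d=n-c$. In particular, one may take $d=n-1$ when $G$ is fully controllable.

\subsection{Every Cautious Sequence Is Long}

\begin{definition}[Cautious Release]
Let $S$ be a face. Action $a$ is \emph{cautious after} $S$ if $S\cup\{a\}$ is a
face and $\cl(S\cup\{a\})$ covers $\cl(S)$ in the lattice of closed sets. A
sequence is \emph{cautious} if each action is cautious after its predecessors.
\end{definition}

The covering condition says that $a\notin\cl(S)$ and that every action in
$\cl(S\cup\{a\})\setminus\cl(S)$, together with $S$, implies $a$. This is the
description given in Section~\ref{toomuch}.

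\begin{theorem}[Delay Without Foresight]\label{chains}
Let $G$ and $d$ be as above, and let $\sigma$ be a maximal strategy.
\begin{enumerate}
\item[(a)] Every maximal chain of $P(\DG)$ has at least $d$ elements. Every
cautious sequence that identifies $\sigma$ has length at least $d$.
\item[(b)] Every informative sequence contained in $\sigma$ is a subsequence of
a cautious sequence that identifies $\sigma$.
\item[(c)] Give the maximal strategies arbitrary positive weights. Suppose one
repeatedly releases an informative action of $\sigma$ that maximizes the total
weight of the maximal strategies still consistent with the releases. Then
identifying $\sigma$ takes at least $d$ releases.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first statement follows from Theorem~\ref{main}. For the second, the
closures of the nonempty prefixes of the sequence form a maximal chain.

(b) Let the sequence be $a_1,\dots,a_m$, with $y_j=\cl(\{a_1,\dots,a_j\})$.
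Refine $\bot\subsetneq y_1\subsetneq\dots\subsetneq y_m\subseteq\sigma$ to a
chain of covers from $\bot$ to $\sigma$. For each cover $z\subsetneq z'$,
release an action of $z'\setminus z$. The result is cautious and identifies
$\sigma$. When $z'=y_j$, the action may be taken to be $a_j$, because
$y_{j-1}\subseteq z\subsetneq y_j$ forces $a_j\notin z$.

(c) Suppose $a\in\sigma$ is informative but not cautious after $S$. Then some
$b$ satisfies $\cl(S)\subsetneq\cl(S\cup\{b\})\subsetneq\cl(S\cup\{a\})$. This
$b$ is informative and lies in $\sigma$. The facets containing $S\cup\{b\}$ form
a proper superset of those containing $S\cup\{a\}$. So the greedy choice is
always cautious, and (a) applies.
\end{proof}

\noindent\textbf{Comment:} For fully controllable $G$, parts (a) and (b),
applied to the empty sequence, recover \cite[Theorem 4]{deception}. The
directed cycle shows that $n-1$ cannot be increased.

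\subsection{A Public Rule}

A \emph{release rule} chooses the next informative action, possibly at random,
from the secret facet and the earlier releases. It stops when the facet is
identified. Call the rule \emph{order-silent} if any initial sequence having
positive probability under one secret has positive probability under every
facet that contains the sequence. An observer who knows such a rule can exclude
only those facets that omit a released action.

\begin{theorem}[Public Rule and Replanning]\label{rule}
Let $G$ and $d$ be as above. Consider the rule that, given released actions $S$
and secret $\sigma\supseteq S$, releases a uniformly random action among those
of $\sigma$ that are cautious after $S$.
\begin{enumerate}
\item[(a)] The rule is well-defined and order-silent.
\item[(b)] It makes at least $d$ releases. This remains true if, before each
release, an adversary replaces the secret by any maximal strategy containing
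the actions released so far.
\item[(c)] After $i\le d$ releases, at least $d-i+1$ maximal strategies remain
possible. The link of $\cl(S)$ in $\DG$ then has no reduced homology in degrees
below $d-i-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\cl(S)\ne\sigma$, some closed set $z\subseteq\sigma$ covers $\cl(S)$.
Every action of $z\setminus\cl(S)$ is cautious, so the rule has a choice
available. A sequence has positive probability under $\sigma$ exactly when it is
cautious and contained in $\sigma$. The first condition does not involve
$\sigma$.

(b) Whatever the adversary does, the released sequence is cautious, and it ends
only when its closure is a facet. Apply Theorem~\ref{chains}(a).

(c) By (b), the sequence continues for at least $d-i$ more releases. Each
eliminates a maximal strategy, and one maximal strategy survives them all. For
the last statement, apply \eqref{goal} to the closures of the first $i$
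prefixes. There $h(\Gamma_1)=\dots=h(\Gamma_i)=0$, and $\Gamma_{i+1}$ is the
link of $\cl(S)$.
\end{proof}

\noindent\textbf{Caution:} As in \cite{deception}, inference here means
deduction with certainty. The order of release may still change the relative
probabilities of the surviving strategies. Also, cautious actions are easily
computed from the list of maximal strategies, but that list may be
exponentially larger than the graph.

\section{Counterexamples}
\label{counter}

\subsection{A Sphere with One Long Chain per Facet}

The following complex is homotopy equivalent to a sphere and has a long
informative sequence in every facet. Nonetheless, the conclusions of
Theorems~\ref{chains}(a) and~\ref{rule}(b) fail for it.

Let $d\ge3$. Start with all proper subsets of a set $Z$ of size $d+1$. For each
$z\in Z$, add new vertices $z_1,\dots,z_{2d-1}$ and the facets
\[
\tau_z=\{z,z_1,\dots,z_d\},\qquad \{z_j,\dots,z_{j+d-1}\}\quad(2\le j\le d).
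\]
The part added for $z$ is a cone with apex $z_d$, attached at the single vertex
$z$. So the complex is homotopy equivalent to $\mathbb S^{d-1}$.

Every facet has an informative sequence of length $d$. For a facet within $Z$,
any order works. For a new facet, begin with $z_d$ and extend the interval of
released indices by one at each step. Before each extension the interval has
fewer than $d$ indices, so some facet contains it and omits the next vertex.

Now suppose the secret is a facet within $Z$. The first release is some
$z\in Z$. If the secret then changes to $\tau_z$, any second release identifies
it. Likewise, an order-silent rule must sometimes begin with $z$ when the secret
is $\tau_z$, and it then stops after two releases. Indeed,
$\{z\}\subsetneq\tau_z$ is a maximal chain.

\subsection{Mixed Graphs}

Purity cannot be dropped from Theorem~\ref{main}. Erdmann
\cite[Section 6.1]{deception} considers the graph with deterministic actions
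$i\to1$, for $2\le i\le n$, together with one stochastic and one
nondeterministic action from $1$ to $\{2,\dots,n\}$. This graph is fully
controllable, and the two actions at state $1$ form a maximal strategy. Its
poset therefore has depth at most $2$, however large $n$ may be.

\end{document}
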